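# ESTIMATION OF ERROR-COMPONENT DENSITIES IN PANEL DATA UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz and Markatou estimate the densities of the permanent and transitory errors of a linear panel model by assuming that the transitory error is symmetric with a strictly positive characteristic function. This paper replaces those assumptions with bounds on moments. Suppose that there are at least two periods, the regressors have bounded third moments, the slopes can be estimated $n^{1/2}$-consistently, and the densities are Hölder smooth of order $s$. Let the i.i.d. transitory errors have mean zero and satisfy $(E\varepsilon^{2k})^{1/2k}\le Q_k$ for a nondecreasing sequence $Q$. We construct estimators of both densities, depending on neither $s$ nor $Q$, whose uniform errors are of order $(\sum_{k\le\log n}1/Q_k)^{-s}$ in probability. The characteristic functions may have zeros, and the permanent error need not have moments. For every $Q$ and every sufficiently large Hölder constant, no estimator has a faster worst-case rate. In particular, for $s=2$, the rate $(\log n)^{-1}$ that Horowitz and Markatou obtain for normal transitory errors holds for all centered sub-Gaussian ones.

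JEL Classification: C13, C14, C23

## 1. Introduction

The error in a regression model for panel data is often the sum of a permanent component $U$ and a transitory component $\varepsilon$. Horowitz and Markatou (1993, 1996), henceforth HM, showed how to estimate the densities of both components nonparametrically. Their main result, Theorem 1 of the 1993 version, gives uniform rates of convergence. It requires $\varepsilon$ to be symmetric with a strictly positive characteristic function, and the admissible bandwidths depend on how fast that unknown function decays. For normal $\varepsilon$ and twice differentiable densities, the rate is $(\log n)^{-1}$, where $n$ is the number of individuals.

This paper determines what can be achieved with no lower bound on any characteristic function and no restriction on its zeros. Let $\varepsilon$ have mean zero and satisfy $(E\varepsilon^{2k})^{1/2k}\le Q_k$ for all $k$, where $0<Q_1\le Q_2\le\cdots$. Define

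$$K_n=\sum_{k=1}^{\lceil\log n\rceil}\frac1{Q_k}. \tag{1.1}$$

This is Carleman's series, stopped after about $\log n$ terms. Under mild conditions on the regression, we show that densities of Hölder smoothness $s$ can be estimated uniformly at the rate $K_n^{-s}$. On sufficiently large Hölder balls, this is the minimax rate for each of the two densities. Monotonicity is the only condition on $Q$, and the estimators do not use $Q$. If the full series converges, the moment bounds do not identify the densities.

Much of the work since HM removes symmetry by means of the identity of Kotlarski (1967). Examples are Li and Vuong (1998), Bonhomme and Robin (2010), and Comte and Kappus (2015). Kurisu and Otsu (2022) and Chen and Zhang (2025) give uniform rates for this approach. These results, like those of Delaigle, Hall, and Meister (2008) for symmetric errors, rely on characteristic functions that do not vanish and whose decay is bounded from below. Neumann (2007) permits certain zeros and proves consistency without a rate. Evdokimov and White (2012) prove identification, whatever the zeros, when an error has exponential tails. Kato, Sasaki, and Ura (2021) construct confidence bands that remain valid in the presence of zeros.

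The closest results on rates are those of Capitao-Miniconi, Gassiat, and Lehéricy (2024), who build on Gassiat, Le Corff, and Lehéricy (2022). They allow arbitrary zeros and restrict the tails of $U$. For a density of $U$ with Sobolev smoothness $s$, their $L_2$ rate is $(\log\log n/\log n)^{s}$ if $U$ is bounded and $(\log\log n/\log n)^{s/2}$ if $U$ is sub-Gaussian. They prove a matching lower bound in the bounded case. We restrict the tails of $\varepsilon$ instead. When $\varepsilon$ is bounded or sub-Gaussian, respectively, we obtain these rates without the factor $\log\log n$ and without any tail condition on $U$. Their result permits heavy-tailed errors whose distributions differ across periods, so ours does not contain it. To our knowledge, the rate $K_n^{-s}$ and its optimality are new.

Our results have two limitations. First, the bound is uninformative for errors such as the Cauchy, and other estimators can be faster when the characteristic function of $\varepsilon$ is well behaved. Section 3c shows how to retain their accuracy. Second, the numerical constants in our estimators are chosen to make the proofs easy to check and are far too conservative for applications. We make no claim about finite-sample performance.

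Section 2 describes the model and gives an example in which identification fails. Section 3 presents the estimators and their properties. Section 4 concludes, and the appendix contains the proofs.

## 2. The Model and an Example

### a. The Model

The data are generated by

$$Y_{jt}=\beta'X_{jt}+U_j+\varepsilon_{jt};\qquad j=1,\dots,n;\quad t=1,\dots,T. \tag{2.1}$$

Only $Y_{jt}$ and $X_{jt}$ are observed. The $U_j$ are i.i.d. copies of $U$, the $\varepsilon_{jt}$ are i.i.d. copies of $\varepsilon$, and the two collections are independent. The number of periods $T\ge2$ is fixed while $n\to\infty$. We write $f_U,f_\varepsilon$ for the densities and $h_U,h_\varepsilon$ for the characteristic functions. For a random variable $Z$, let $\|Z\|_p=(E|Z|^p)^{1/p}$.

### b. An Example

Simple distributions violate the usual conditions. If $\varepsilon$ is an equal mixture of $N(-1,1)$ and $N(1,1)$, then $h_\varepsilon(\tau)=e^{-\tau^2/2}\cos\tau$. The HM procedure estimates $|h_\varepsilon|$, which differs from $h_\varepsilon$, and the zeros exclude the rate results based on Kotlarski's identity cited above.

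The usual conditions cannot simply be deleted, however. The following example adapts a classical construction of distinct characteristic functions that agree on an interval (see Feller 1971, Section XV.2). Let $f_0$ be a symmetric density whose characteristic function vanishes outside $[-b,b]$. For $\omega>(T+1)b$ and $0<a\le1/2$, the functions

$$f_\pm(x)=f_0(x)(1\pm a\cos\omega x) \tag{2.2}$$

are symmetric densities. If $U$ and $\varepsilon$ both have density $f_\pm$, then the joint density of $(U+\varepsilon_1,\dots,U+\varepsilon_T)$ at $y$ is $\int k_y(u)p_\pm(u)\,du$, where

$$k_y(u)=f_0(u)\prod_{t=1}^Tf_0(y_t-u),\qquad p_\pm(u)=(1\pm a\cos\omega u)\prod_{t=1}^T[1\pm a\cos\omega(y_t-u)].$$

The Fourier transform of $k_y$ vanishes outside $[-(T+1)b,(T+1)b]$. Hence only the constant term of the trigonometric polynomial $p_\pm$ contributes to the integral. Since $p_-(u)=p_+(u+\pi/\omega)$, the two constant terms are equal. The two models therefore generate the same distribution of the data.

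Moment bounds limit how nearly a distribution can have a characteristic function supported in $[-b,b]$. The results below show that the critical value of $b$ in a sample of size $n$ is of order $K_n$.

## 3. Estimators of the Densities of ε and U

### a. Motivation

The estimators use the first two periods. The characteristic function of $(U+\varepsilon_1,U+\varepsilon_2)$ is

$$\psi(\tau_1,\tau_2)=h_U(\tau_1+\tau_2)h_\varepsilon(\tau_1)h_\varepsilon(\tau_2).$$

Let $b_n$ be an estimator of $\beta$. Define $\hat\nu_{jt}=Y_{jt}-b_n'X_{jt}$, $\hat\eta_j=\hat\nu_{j1}-\hat\nu_{j2}$, and

$$\hat\psi(\tau_1,\tau_2)=n^{-1}\sum_{j=1}^n\exp(i\tau_1\hat\nu_{j1}+i\tau_2\hat\nu_{j2}).$$

With $\delta=n^{-1/6}$, set

$$\hat A(\tau)=\hat\psi(\tau,-\tau),\qquad \hat D(\tau)=\frac1\delta\left[\frac{\hat\psi(\tau+\delta,-\tau)}{\hat\psi(\delta,0)}-\hat A(\tau)\right].$$

Here and below, a ratio with zero denominator is defined to be zero. If $E\varepsilon=0$, these functions estimate $A(\tau)=h_\varepsilon(\tau)h_\varepsilon(-\tau)$ and $D(\tau)=h_\varepsilon'(\tau)h_\varepsilon(-\tau)$. The finite difference avoids the need for moments of $U$.

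The function $\phi=h_\varepsilon$ solves $A\phi'-D\phi=0$. This is a form of Kotlarski's identity (see Evdokimov 2010). We do not divide by $A$. Instead, following an idea of Kato, Sasaki, and Ura (2021), we treat the identity as a linear restriction on $\phi$. To stabilize its solution we impose moment bounds estimated from the data. Let

$$M=\left\lceil\frac{\log n}{200}\right\rceil,\qquad \hat Q_k=1+4\Big(n^{-1}\sum_{j=1}^n\hat\eta_j^{2k}\Big)^{1/2k},\qquad \hat S=\sum_{k=1}^M\frac1{\hat Q_k}.$$

Call a distribution *feasible* if it is supported on the grid $\{l/n: l\in\mathbb Z,\ |l|\le n^2\}$ and its moment of order $2k$ is at most $\hat Q_k^{2k}$ for each $k\le M$. Define $\hat h_\varepsilon$ to be a minimizer of

$$\max_{0\le\tau\le M}|\hat A(\tau)\phi'(\tau)-\hat D(\tau)\phi(\tau)| \tag{3.1}$$

over the characteristic functions $\phi$ of feasible distributions. This is a convex problem on a nonempty compact set of probability vectors. Ties are broken by choosing the vector of least Euclidean norm.

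To estimate $h_U(\tau)$, note that $\psi(v,\tau-v)=h_U(\tau)h_\varepsilon(v)h_\varepsilon(\tau-v)$ for every $v$. Zeros of $h_\varepsilon$ spoil only some values of $v$, so we use least squares over an interval. Let $B=e^{-34}\hat S$ and $w_\tau(v)=\hat h_\varepsilon(v)\hat h_\varepsilon(\tau-v)$. Define $\hat h_U(\tau)$ to be the point of the closed unit disk nearest to

$$\int_0^B\hat\psi(v,\tau-v)\overline{w_\tau(v)}\,dv\Big/\int_0^B|w_\tau(v)|^2dv. \tag{3.2}$$

Finally, let $g:\mathbb R\to[0,1]$ be even, infinitely differentiable, equal to 1 near 0, and zero outside $[-1,1]$. With the bandwidth $\hat\lambda=e^{42}/\hat S$, the density estimators are

$$\hat f_\varepsilon(z)=\frac1{2\pi}\operatorname{Re}\int e^{-iz\tau}\hat h_\varepsilon(\tau)g(\hat\lambda\tau)\,d\tau,\qquad \hat f_U(z)=\frac1{2\pi}\operatorname{Re}\int e^{-iz\tau}\hat h_U(\tau)g(\hat\lambda\tau)\,d\tau.$$

The main difficulty is to show that a small value of (3.1) forces $\phi$ to be close to $h_\varepsilon$. The criterion controls $(\phi/h_\varepsilon)'$ only away from the zeros of $h_\varepsilon$. We replace both functions by Taylor polynomials of degree $k$ and integrate along a ray in the complex plane that avoids the zeros. This gives accuracy at frequencies up to a multiple of $k/Q_k$. Combining the bounds for different $k$ produces the sum (1.1).

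### b. Consistency and Rates of Convergence

We use the following assumptions.

**A1.** Either $\varepsilon$ has mean 0 and finite variance, or $\varepsilon$ is symmetric about 0.

**A2.** $n^{-1}\sum_{j=1}^n(|X_{j1}|^3+|X_{j2}|^3)=O_p(1)$.

**A3.** $n^{1/2}(b_n-\beta)=O_p(1)$.

A1 fixes the locations of $U$ and $\varepsilon$. The regressors may depend on the errors in any way that is compatible with A3. All three assumptions are implied by those of HM's Theorem 1.

For $s>0$, put $r=\lceil s\rceil-1$. Let $\mathcal H(s,L)$ be the set of $r$ times differentiable densities such that $|f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{s-r}$ for all $x,y$. HM's smoothness assumption corresponds to $s=2$.

**Theorem 1:** *Let A1–A3 hold, and let $(f,\hat f)$ denote either $(f_\varepsilon,\hat f_\varepsilon)$ or $(f_U,\hat f_U)$.*

*(a) There is an absolute constant $C_0$ such that, with probability approaching 1,*

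$$\int_{|\tau|\le1/\hat\lambda}\big(|\hat h_\varepsilon-h_\varepsilon|^2+|\hat h_U-h_U|^2\big)\,d\tau\le C_0e^{-\hat S/8}. \tag{3.3}$$

*On this event, if $f\in\mathcal H(s,L)$, then*

$$\sup_z|\hat f(z)-f(z)|\le C_1(1+L)\hat S^{-s}, \tag{3.4}$$

*where $C_1$ depends only on $s$ and $g$.*

*(b) Suppose also that $\|\varepsilon\|_{2k}\le Q_k$ for all $k\ge1$, where $Q$ is a nondecreasing sequence of positive numbers. Then $1/\hat S=O_p(1/K_n)$. Consequently, if $f\in\mathcal H(s,L)$,*

$$\sup_z|\hat f(z)-f(z)|=O_p(K_n^{-s}). \tag{3.5}$$

*For fixed $Q$, $s$, and $L$, this bound is uniform over any family of such models in which the distributions of $U$ are tight and A2 and A3 hold uniformly.*

Thus the estimators are consistent whenever the densities are Hölder smooth and $\varepsilon$ satisfies Carleman's condition $\sum_k\|\varepsilon\|_{2k}^{-1}=\infty$.

The theorem also gives the $L_2$ rates mentioned in Section 1. Suppose that the characteristic function $h$ of $f$ satisfies $\int(1+\tau^2)^s|h(\tau)|^2d\tau<\infty$. Then the smoothing bias is $O(\hat\lambda^s)$ in $L_2$. Under the moment bounds of part (b), (3.3) and Plancherel's identity show that the $L_2$ error of $\hat f$ is $O_p(K_n^{-s})$.

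The next theorem shows that (3.5) cannot be improved. This remains true if $\beta$ is known, both densities are symmetric, and $U$ obeys the same moment bounds as $\varepsilon$. Let $\mathcal P(Q,s,L)$ be the set of pairs $(f_U,f_\varepsilon)$ of symmetric densities in $\mathcal H(s,L)$ with $\|U\|_{2k}\le Q_k$ and $\|\varepsilon\|_{2k}\le Q_k$ for all $k$.

**Theorem 2:** *Fix $T\ge2$, $s>0$, and a nondecreasing sequence $Q$ of positive numbers. Let $\beta$ be known, and let the regressors have a fixed distribution and be independent of the errors. There are constants $L_0=L_0(s,Q_1)$ and $c=c(s,Q_1,T)>0$ such that the following hold for $L\ge L_0$.*

*(a) For each of $f=f_\varepsilon$ and $f=f_U$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{\mathcal P(Q,s,L)}P\Big(\sup_z|\tilde f(z)-f(z)|\ge cK_n^{-s}\Big)\ge\frac12,$$

*where the infimum is over all estimators based on the full panel.*

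*(b) If $\sum_k1/Q_k<\infty$, then two members of $\mathcal P(Q,s,L)$ that differ in both $f_U$ and $f_\varepsilon$ generate the same distribution of the data.*

For $L\ge L_0$, uniformly consistent estimation over $\mathcal P(Q,s,L)$ is therefore possible if and only if $\sum_k1/Q_k=\infty$. Table 1 gives the rates in the principal cases.

**TABLE 1: MINIMAX UNIFORM RATES FOR BOTH DENSITIES**

| Tails of $\varepsilon$ | $Q_k$ proportional to | Rate |
|---|---|---|
| Bounded | $1$ | $(\log n)^{-s}$ |
| Sub-Gaussian | $k^{1/2}$ | $(\log n)^{-s/2}$ |
| $\exp(-cx^\gamma)$, $\gamma>1$ | $k^{1/\gamma}$ | $(\log n)^{-s(1-1/\gamma)}$ |
| Exponential | $k$ | $(\log\log n)^{-s}$ |
| $\exp(-cx^\gamma)$, $0<\gamma<1$ | $k^{1/\gamma}$ | Not identified |

With $s=2$, the second row extends HM's rate for normal errors to all centered sub-Gaussian errors, including skewed ones and the mixture in Section 2b. The fourth row supplies, for i.i.d. errors, the optimal rate under the exponential-tail condition of Evdokimov and White (2012). The lower bound does not impose positivity of $h_\varepsilon$, so it does not apply to the smaller class in which positivity is known.

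### c. Combination with Other Estimators

Given $s$ and $L$, the right-hand side of (3.4) is observable. Call it $\hat r$. Let $\tilde f$ be any other estimator of $f$, and let $\check f(z)$ be the point of $[\hat f(z)-\hat r,\hat f(z)+\hat r]$ nearest to $\tilde f(z)$. Capitao-Miniconi, Gassiat, and Lehéricy (2024) use a similar device.

When (3.4) holds, this interval contains $f(z)$ for every $z$. Hence, under A1–A3 and for $f\in\mathcal H(s,L)$,

$$\sup_z|\check f(z)-f(z)|\le\min\Big\{\sup_z|\tilde f(z)-f(z)|,\ 2\hat r\Big\}$$

with probability approaching 1. Take $\tilde f$ to be HM's estimator. Then $\check f$ satisfies the conclusion of their Theorem 1 whenever their assumptions hold, including when $\varepsilon$ is Cauchy. It also satisfies (3.5) whenever the assumptions of Theorem 1(b) hold.

## 4. Conclusions

Moment bounds on the transitory error can replace symmetry and positivity of its characteristic function, provided that Carleman's series for the bounds diverges. On sufficiently large Hölder balls, the first $\log n$ terms of that series determine the minimax uniform rate for both densities. The rate is attained with two periods and without knowledge of the bounds or the smoothness. No larger fixed number of periods improves it. Finding tuning constants that are suitable for applications remains an open problem.

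## APPENDIX: PROOFS OF THEOREMS

### a. Rates of Convergence of the Estimators

Lemmas 1–3 are deterministic. Lemma 1 collects classical facts; part (b) is an elementary minimum-modulus estimate. Lemma 3 uses the stepwise continuation familiar from the theory of quasi-analytic functions due to Carleman, Bang, and Beurling (see Koosis 1988). Lemmas 4 and 5 control sampling error.

A *radius* is a segment from 0 to a point of the unit circle in the complex plane. *The disk* is the closed unit disk.

**Lemma 1:** *Let $P$ be a complex polynomial of degree at most $d$.*

*(a) For any radius $J$, $\max_{|z|\le1}|P(z)|\le e^{2d}\max_J|P|$.*

*(b) If $P(0)=1$, then $|P|\ge2^{-d}$ throughout some radius.*

**Proof:** Bernstein's lemma states that $|P(w)|\le|w+\sqrt{w^2-1}|^d\max_{[-1,1]}|P|$, where the root is chosen to make the modulus at least 1 (DeVore and Lorentz 1993, Chapter 4). An affine map of $J$ onto $[-1,1]$ takes the disk into $\{|w|\le3\}$. Since $3+\sqrt{10}<e^2$, (a) follows.

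For (b), write $P(z)=\prod_l(1-z/z_l)$. For every $\rho\ge0$,

$$|P(\rho e^{i\theta})|\ge\prod_l|\sin(\theta-\arg z_l)|.$$

The average of $\log|\sin\theta|$ over a period is $-\log2$. Hence the product is at least $2^{-d}$ for some $\theta$. Q.E.D.

**Lemma 2:** *Let $d\ge1$ be an integer and $q>0$. Let $h$ and $\phi$ be characteristic functions of distributions whose moments of order $2d$ are at most $q^{2d}$. Put $\ell=e^{-30}d/q$.*

*(a) If $\ell\,|h(-v)[h(v)\phi'(v)-h'(v)\phi(v)]|\le e^{-28d}$ for $0\le v\le\ell$, then $|\phi-h|\le e^{-d}$ on $[-\ell,\ell]$.*

*(b) For any real $\tau$, if $|h(v)h(\tau-v)|\le e^{-28d}$ for $0\le v\le\ell$, then $|h(\tau-v)|\le e^{-d}$ for $|v|\le\ell$.*

**Proof:** Set $H(z)=h(\ell z)$. Set $G(z)=\phi(\ell z)$ in (a) and $G(z)=h(\tau-\ell z)$ in (b). With $x=e^{-30}d$, the derivatives of $H$ and $G$ of order $l\le d+1$ are bounded by $x^l$ on the real line.

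Let $P$ and $R$ be the Taylor polynomials of degree $d$ of $H$ and $G$ at 0. The functions $P,R,P',R'$ are bounded by $e^{2x}\le e^d$ on the disk, and the same bound holds for $H,G,H',G'$ on the real line. Since $d!\ge(d/e)^d$, on $[-1,1]$ we have

$$|H-P|,\ |G-R|,\ |H'-P'|,\ |G'-R'|\ \le\ x^{d+1}/d!\ \le\ e^{-28d}. \tag{A.1}$$

(a) The polynomial $W(z)=P(-z)[P(z)R'(z)-P'(z)R(z)]$ has degree at most $3d$. By the hypothesis and (A.1),

$$|W|\le e^{-28d}+6e^{2d}e^{-28d}\le e^{-24d}\quad\text{on }[0,1].$$

Lemma 1(a) gives $|W|\le e^{-18d}$ on the disk. By Lemma 1(b), there is a radius $J$ on which $|P(-z)P(z)^2|\ge e^{-3d}$. On $J$, therefore,

$$|(R/P)'(z)|=\frac{|W(z)|}{|P(-z)P(z)^2|}\le e^{-15d}.$$

Integrate along $J$, use $R(0)=P(0)=1$, and multiply by $|P|\le e^d$. This gives $|R-P|\le e^{-14d}$ on $J$. By Lemma 1(a), $|R-P|\le e^{-12d}$ on the disk, and (A.1) completes the argument.

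(b) In the same way, $|PR|\le e^{-24d}$ on $[0,1]$, so $|PR|\le e^{-20d}$ on the disk. Lemma 1(b), applied to $P$, gives $|R|\le e^{-19d}$ on some radius. Hence $|R|\le e^{-17d}$ on the disk, and the result follows from (A.1). Q.E.D.

**Lemma 3:** *Let $1\le m\le p$ be integers and $0<q_m\le\dots\le q_p$. Let $F:\mathbb R\to\mathbb C$ be $p$ times continuously differentiable. Suppose that for each $k=m,\dots,p$,*

$$\sup|F^{(k)}|\le2q_k^k,\qquad |F(v)|\le e^{-k}\ \text{ for }|v|\le e^{-30}k/q_k.$$

*Then $|F(v)|\le e^{-m}$ for $|v|\le e^{-32}\sum_{k=m}^p1/q_k$.*

**Proof:** Let $k_l=4^lm$ for $l=0,\dots,I$, where $k_I\le p<4k_I$. Define

$$\ell_l=e^{-30}k_l/q_{k_l},\qquad \rho_l=\tfrac12(\ell_l+\dots+\ell_I).$$

We show by downward induction that $|F|\le e^{-k_l}$ on $[-\rho_l,\rho_l]$. This holds for $l=I$ by hypothesis. Suppose it holds for $l+1$, and write $d=k_l$.

If $\rho_{l+1}\le\ell_l/2$, then $\rho_l\le\ell_l$, and the claim for $l$ holds by hypothesis.

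Otherwise, let $P$ be the Taylor polynomial of degree $d-1$ at 0 of $G(z)=F(\rho_{l+1}+z\ell_l/2)$. On $[-1,1]$,

$$|G-P|\le2(\ell_lq_d)^d/d!\le2e^{-29d}.$$

The induction hypothesis gives $|G|\le e^{-4d}$ on $[-1,0]$. Applying Lemma 1(a) to $P$ and this radius gives

$$|G|\le e^{2d}(e^{-4d}+2e^{-29d})+2e^{-29d}\le e^{-d}\quad\text{on }[0,1].$$

Thus $|F|\le e^{-d}$ on $[\rho_{l+1},\rho_l]$. The same argument applies to $F(-v)$, which completes the induction.

Finally, monotonicity of $q_k$ gives $\sum_{k=m}^p1/q_k\le\sum_l3k_l/q_{k_l}=6e^{30}\rho_0\le e^{32}\rho_0$. Q.E.D.

In the rest of this subsection, the model is either fixed and satisfies A1–A3, or varies with $n$ within a family of the kind described in Theorem 1(b). Treating the second case proves the uniformity asserted there.

We compare $\hat h_\varepsilon$ with the characteristic function of a truncated version of $\varepsilon$. Let $R_n$ be the smallest $x\ge0$ with $P(|\varepsilon|>x)\le n^{-1/3}$. Obtain $\varepsilon^*$ by moving $\varepsilon$ to the nearest point of $[-R_n,R_n]$ and then rounding toward 0 to a multiple of $1/n$. Define $\varepsilon_{jt}^*$ in the same way. From now on, $h$ denotes the characteristic function of $\varepsilon^*$, and

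$$\psi^*(\tau_1,\tau_2)=h_U(\tau_1+\tau_2)h(\tau_1)h(\tau_2).$$

Write $\eta_j=\varepsilon_{j1}-\varepsilon_{j2}$ and $\|\eta\|_{n,p}=(n^{-1}\sum_j|\eta_j|^p)^{1/p}$. By A2 and A3, for $t=1,2$,

$$\max_j|(b_n-\beta)'X_{jt}|=O_p(n^{-1/6}),\qquad n^{-1}\sum_j|(b_n-\beta)'X_{jt}|=O_p(n^{-1/2}). \tag{A.2}$$

**Lemma 4:** *With probability approaching 1, $\|\varepsilon^*\|_{2k}\le\hat Q_k$ for all $k\ge1$.*

**Proof:** Choose $x_0$ with $P(|\varepsilon|\le x_0)\ge3/4$, taking $x_0=2\sigma$ if $\varepsilon$ has finite variance $\sigma^2$. In that case $\|\eta\|_{n,2}=\sqrt2\sigma+o_p(1)$. This remains true for varying models because their fourth moments are bounded. If the variance is infinite, then $\|\eta\|_{n,2}\to\infty$ in probability. In either case,

$$\sqrt2x_0\le2\|\eta\|_{n,2}+o_p(1).$$

Independence gives $P(|\eta_1|+x_0>x)\ge\frac34P(|\varepsilon|>x)$. The empirical distribution function of the $|\eta_j|$ has uniform error $O_p(n^{-1/2})$, whatever their distribution. Also, $P(|\varepsilon|>x)>n^{-1/3}$ for $0\le x<R_n$, while $P(|\varepsilon^*|>x)=0$ for $x\ge R_n$. Hence, with probability approaching 1,

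$$n^{-1}\sum_j1(|\eta_j|+x_0>x)\ge\tfrac12P(|\varepsilon^*|>x)\quad\text{for all }x\ge0.$$

Multiply by $2kx^{2k-1}$ and integrate to obtain

$$\|\varepsilon^*\|_{2k}\le\sqrt2(\|\eta\|_{n,2k}+x_0)\le4\|\eta\|_{n,2k}+o_p(1)$$

uniformly in $k$. By (A.2), replacing $\eta_j$ with $\hat\eta_j$ changes the right-hand side by $o_p(1)$, again uniformly in $k$. Q.E.D.

**Lemma 5:** *With probability approaching 1, either $\hat S<1$ or both of the following hold:*

$$M\max_{0\le v\le M}\big|h(-v)[h(v)\hat h_\varepsilon'(v)-h'(v)\hat h_\varepsilon(v)]\big|\le e^{-28M}, \tag{A.3}$$

$$\iint_{[-M,M]^2}|\hat\psi-\psi^*|^2\le e^{-2M},\qquad \max_{|v|\le M}|h(v)-h_\varepsilon(v)|\le e^{-M}. \tag{A.4}$$

**Proof:** If $\hat S\ge1$, then $\hat Q_1\le M$. For those $n$ with $\|\varepsilon^*\|_2>M$, the event in Lemma 4 therefore implies $\hat S<1$. So we may assume $\|\varepsilon^*\|_2\le M$. Since $P(|\varepsilon|\ge R_n)\ge n^{-1/3}$, this gives $R_n\le Mn^{1/6}+1/n\le n$ for large $n$. By Lemma 4, the distribution of $\varepsilon^*$ is feasible with probability approaching 1. Below, $\tilde O$ and $\tilde O_p$ denote orders of magnitude up to fixed powers of $\log n$.

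Let $\psi_n^*$ be the empirical characteristic function of the pairs $(U_j+\varepsilon_{j1}^*,U_j+\varepsilon_{j2}^*)$. The fraction of individuals with $\max(|\varepsilon_{j1}|,|\varepsilon_{j2}|)>R_n$ is $O_p(n^{-1/3})$. Together with (A.2), this gives

$$\sup_{|\tau_1|,|\tau_2|\le M+1}|\hat\psi-\psi_n^*|=O_p(n^{-1/3}).$$

Moreover, $E|\psi_n^*-\psi^*|^2\le1/n$ at every point, and $|h(v)-h_\varepsilon(v)|\le2n^{-1/3}+|v|/n$. These bounds imply (A.4).

For $u\in\{0,\delta\}$, let $Z(v)=(\psi_n^*-\psi^*)(v+u,-v)$. Differentiation with respect to $v$ brings down only the factor $i(\varepsilon_{j1}^*-\varepsilon_{j2}^*)$, so $E|Z'(v)|^2\le4M^2/n$. Therefore

$$\sup_{[0,M]}|Z|\le|Z(0)|+\int_0^M|Z'|=\tilde O_p(n^{-1/2}).$$

It follows that, uniformly over $0\le v\le M$,

$$\hat\psi(v+u,-v)=h_U(u)h(v+u)h(-v)+O_p(n^{-1/3}).$$

Tightness implies $h_U(\delta)\to1$. If $\varepsilon$ is symmetric, then $E\varepsilon^*=0$. Otherwise, A1 and the Cauchy–Schwarz inequality give $|E\varepsilon^*|\le\sigma n^{-1/6}+1/n$. Since $|h''|\le M^2$,

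$$h(\delta)=1+\tilde O(n^{-1/3}),\qquad h(v+\delta)=h(v)+\delta h'(v)+\tilde O(n^{-1/3}).$$

Consequently, uniformly over $0\le v\le M$,

$$\hat A(v)=h(v)h(-v)+O_p(n^{-1/3}),\qquad \hat D(v)=h'(v)h(-v)+\tilde O_p(n^{-1/6}).$$

When $\hat S\ge1$, every feasible $\phi$ satisfies $|\phi|\le1$ and $|\phi'|\le M$. Uniformly over such $\phi$, criterion (3.1) therefore differs by $\tilde O_p(n^{-1/6})$ from

$$\max_{0\le v\le M}\big|h(-v)[h(v)\phi'(v)-h'(v)\phi(v)]\big|.$$

This expression is zero at the feasible point $\phi=h$, so it is $\tilde O_p(n^{-1/6})$ at the minimizer $\hat h_\varepsilon$. Since $e^{-28M}\ge e^{-28}n^{-0.14}$, (A.3) follows. Q.E.D.

**Proof of Theorem 1:** Work on the events of Lemmas 4 and 5. Write $S=\hat S$, $\Lambda=1/\hat\lambda=e^{-42}S$, and $S_p=\sum_{k\le p}1/\hat Q_k$. The integrand in (3.3) is at most 8, so (3.3) holds for a suitable $C_0$ when $S<112$. Assume that $S\ge112$.

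Let $m$ be the smallest integer with $S_m\ge S/2$. Since $1\le\hat Q_1\le\hat Q_2\le\cdots$,

$$\sum_{k=m}^M\frac1{\hat Q_k}\ge\frac S2,\qquad S\le\hat Q_1S\le2m,\qquad \frac k{\hat Q_k}\le S\le M\quad(k\le M). \tag{A.5}$$

In particular, $m\ge56$.

*Step 1: the error in $\hat h_\varepsilon$.* By (A.3), Lemma 2(a) applies to $h$ and $\hat h_\varepsilon$ with $d=k$ and $q=\hat Q_k$ for every $k\le M$. Apply Lemma 3 to $F=\hat h_\varepsilon-h$ with indices $m,\dots,M$. By (A.5),

$$|\hat h_\varepsilon(v)-h(v)|\le e^{-m}\quad\text{for }|v|\le e^{-33}S. \tag{A.6}$$

Together with (A.4), this yields

$$\int_{|\tau|\le\Lambda}|\hat h_\varepsilon-h_\varepsilon|^2d\tau\le8\Lambda e^{-2m}. \tag{A.7}$$

*Step 2: a lower bound for products of $h$.* We claim that

$$\max_{0\le v\le B}|h(v)h(\tau-v)|\ge e^{-m/2}\quad\text{for every }|\tau|\le\Lambda. \tag{A.8}$$

Suppose this fails at some $\tau$, and let $p=\lfloor m/56\rfloor\ge m/112$. For $k\le p$, set $q_k=e^4\hat Q_k$. Then $e^{-30}k/q_k\le B$ by (A.5), and $e^{-m/2}\le e^{-28k}$. Thus Lemma 2(b) applies with $d=k$ and $q=q_k$.

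Lemma 3, applied to $F(v)=h(\tau-v)$ with indices $1,\dots,p$, now gives $|h(\tau-v)|\le e^{-1}$ for $|v|\le e^{-36}S_p$. Because the terms $1/\hat Q_k$ are nonincreasing,

$$S_p\ge(p/m)S_m\ge S/224\ge e^{-6}S.$$

We may therefore take $v=\tau$, which contradicts $h(0)=1$. This proves (A.8).

*Step 3: the error in $\hat h_U$.* Let $|\tau|\le\Lambda$. Since $B+\Lambda\le e^{-33}S$, (A.6) gives

$$|w_\tau(v)-h(v)h(\tau-v)|\le2e^{-m}\quad\text{on }[0,B].$$

By (A.8), $\max_{[0,B]}|w_\tau|\ge e^{-m/2}/2$. Also, $|w_\tau'|\le2\hat Q_1\le4m/B$ by (A.5). Hence $|w_\tau|\ge e^{-m/2}/4$ on a subinterval of $[0,B]$ of length $Be^{-m/2}/(16m)$, and

$$\int_0^B|w_\tau|^2dv\ge\frac{Be^{-3m/2}}{256m}.$$

Projection onto the unit disk cannot increase the distance to $h_U(\tau)$. The Cauchy–Schwarz inequality applied to (3.2) therefore gives

$$\begin{aligned}|\hat h_U(\tau)-h_U(\tau)|^2&\le\frac{\int_0^B|\hat\psi(v,\tau-v)-h_U(\tau)w_\tau(v)|^2dv}{\int_0^B|w_\tau|^2dv}\\&\le256me^{3m/2}\left[\frac2B\int_0^B|(\hat\psi-\psi^*)(v,\tau-v)|^2dv+8e^{-2m}\right].\end{aligned}$$

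Integrate over $|\tau|\le\Lambda$. Use (A.4) together with $m\le M$, $B\ge e^{-34}$, and $\Lambda\le2m$. The result is at most an absolute constant times $m^2e^{-m/2}$. Combining this with (A.7) and $m\ge S/2$ proves (3.3).

*Step 4: the densities.* The kernel whose Fourier transform is $g$ decreases rapidly, integrates to 1, and has vanishing moments of every positive order. By Taylor's theorem, smoothing $f\in\mathcal H(s,L)$ with bandwidth $\hat\lambda$ changes it by at most $CL\hat\lambda^s$, where $C$ depends only on $s$ and $g$. By (3.3) and the Cauchy–Schwarz inequality,

$$\sup_z|\hat f(z)-f(z)|\le CL\hat\lambda^s+(2\Lambda C_0)^{1/2}e^{-S/16}.$$

Since $S^{s+1/2}e^{-S/16}$ is bounded on $(0,\infty)$, (3.4) follows.

*Step 5: part (b).* We have $\|\eta_1\|_{2k}\le2Q_k$. For $x>1$, Markov's inequality gives

$$P\big(\|\eta\|_{n,2k}>2xQ_k\text{ for some }k\big)\le\sum_{k\ge1}x^{-2k}.$$

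Together with (A.2) and $Q_k\ge Q_1$, this shows that $\sup_k\hat Q_k/Q_k=O_p(1)$. Monotonicity of $Q$ gives

$$\sum_{k\le M}\frac1{Q_k}\ge\frac{M}{\lceil\log n\rceil}K_n\ge\frac{K_n}{200}.$$

Hence $1/\hat S=O_p(1/K_n)$, and (3.5) follows from (3.4). Q.E.D.

### b. Proof of Theorem 2

We construct two members of $\mathcal P(Q,s,L)$ that are very close to the indistinguishable models of Section 2b. The next lemma is a variant of the product construction of Ingham (1934).

**Lemma 6:** *For each integer $N\ge1$ there is a symmetric random variable $Z$ such that $\|Z\|_{2k}\le Q_k/16$ for $k\le N$ and the characteristic function of $Z$ vanishes outside $[-b,b]$, where $b=384\sum_{k\le N}1/Q_k$.*

**Proof:** Define

$$\kappa(x)=\frac1{\log2}\int_{|x|}^\infty\frac{\sin^4y}{y^3}\,dy.$$

This function is even and nonincreasing in $|x|$. It satisfies $\kappa(0)=1$ and $1-x^2\le\kappa(x)\le\min(1,x^{-2})$. Its derivative is a multiple of $x(\sin x/x)^4$, so its Fourier transform vanishes outside $[-4,4]$.

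Let $Z_0$ have density proportional to $\kappa(x/Q_1)\prod_{l=1}^N\kappa(x/Q_l)$. Its characteristic function vanishes for $|\tau|>8\sum_{l\le N}1/Q_l$.

Fix $k\le N$. The product of the factors with $l>k$ is nonincreasing in $|x|$, so its covariance with $x^{2k}$ is nonpositive under any distribution for which it is defined. Deleting those factors therefore cannot decrease the moment of order $2k$. Thus

$$EZ_0^{2k}\le\frac{\int x^{2k}\kappa(x/Q_1)\prod_{l\le k}\kappa(x/Q_l)\,dx}{\int\kappa(x/Q_1)\prod_{l\le k}\kappa(x/Q_l)\,dx}\le\frac{4Q_1Q_k^{2k}}{Q_1(3/4)^{k+1}}\le(3Q_k)^{2k}.$$

The bound on the numerator uses $x^2\kappa(x/Q_l)\le Q_k^2$ and $\int\kappa\le4$. The bound on the denominator comes from integrating over $|x|\le Q_1/2$. Take $Z=Z_0/48$. Q.E.D.

**Proof of Theorem 2:** (a) Apply Lemma 6 with $N=\lceil\log n\rceil$, so that $b=384K_n$. Let $Z^*=Z\,1(|Z|\le Q_N/4)$. Then $\|Z^*\|_{2k}\le Q_k/4$ for all $k\ge1$. By Markov's inequality, $P(Z^*\ne Z)\le4^{-2N}\le n^{-2}$.

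Let $V$ be independent of $Z$, with a fixed, even, infinitely differentiable density supported on $[-Q_1/4,Q_1/4]$. Let $f_0$ and $f_0^*$ be the densities of $Z+V$ and $Z^*+V$. The characteristic function of $f_0$ vanishes outside $[-b,b]$, and

$$\int|f_0-f_0^*|\le2n^{-2},\qquad \|Z^*+V\|_{2k}\le Q_k/2\quad(k\ge1).$$

Each derivative of $f_0^*$ is bounded by a constant that depends only on its order and on $Q_1$.

Set $\omega=1+(T+1)b$ and $a=\omega^{-s}/2$. Define $f_\pm$ by (2.2), and let

$$f_\pm^*(x)=c_\pm^{-1}f_0^*(x)(1\pm a\cos\omega x),$$

where $c_\pm$ are normalizing constants. Since $\int f_0(x)\cos\omega x\,dx=0$, we have $|c_\pm-1|\le2an^{-2}$.

We first check that the pairs $(f_+^*,f_+^*)$ and $(f_-^*,f_-^*)$ belong to $\mathcal P(Q,s,L)$. The densities $f_\pm^*$ are symmetric and at most $2f_0^*$, so they satisfy the moment bounds. For $l\le r+1$, the derivative of order $l$ of $af_0^*(x)\cos\omega x$ is bounded by $C\omega^{l-s}$, where $C=C(s,Q_1)$. The increment of its $r$th derivative between $x$ and $y$ is therefore at most

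$$2C\omega^{r-s}\min(1,\omega|x-y|)\le2C|x-y|^{s-r}.$$

Hence $f_\pm^*\in\mathcal H(s,L_0)$ for a suitable $L_0(s,Q_1)$.

Next we bound the distance between the two densities from below. We have $\int f_0(x)\cos^2\omega x\,dx=1/2$, and $f_0^*$ has mass at most $1/16$ outside $[-2Q_1,2Q_1]$. For large $n$, therefore,

$$\int_{|x|\le2Q_1}f_0^*(x)\cos^2\omega x\,dx\ge\frac14,$$

so that $\sup_xf_0^*(x)|\cos\omega x|\ge1/(16Q_1)$. Also,

$$f_+^*(x)-f_-^*(x)=2af_0^*(x)\cos\omega x+O(an^{-2})$$

uniformly in $x$. Since $K_n\ge1/Q_1$, we have $\omega\le[Q_1+384(T+1)]K_n$. It follows that for some $c=c(s,Q_1,T)>0$ and all large $n$,

$$\sup_x|f_+^*(x)-f_-^*(x)|\ge\frac a{10Q_1}\ge2cK_n^{-s}. \tag{A.9}$$

By Section 2b, the models $(f_+,f_+)$ and $(f_-,f_-)$ generate the same distribution of the data. The panel involves $n(T+1)$ independent error variables, and $\int|f_\pm^*-f_\pm|=O(n^{-2})$. Hence the distributions $P_+$ and $P_-$ of the data under the two starred models are within $O(1/n)$ in total variation.

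For any estimator $\tilde f$, (A.9) shows that the events

$$E_\pm=\Big\{\sup_z|\tilde f(z)-f_\pm^*(z)|<cK_n^{-s}\Big\}$$

are disjoint. Therefore $P_+(E_+)+P_-(E_-)\le1+O(1/n)$. Since $f_U=f_\varepsilon$ in each model, this proves (a) for both densities.

(b) The variables constructed in Lemma 6 for $N=1,2,\dots$ form a tight sequence. Let $Z$ be a limit in distribution along a subsequence. It is symmetric and satisfies $\|Z\|_{2k}\le Q_k/16$ for every $k$. Its characteristic function vanishes outside $[-b,b]$, where $b=384\sum_k1/Q_k<\infty$.

Repeat the construction in (a) with this $b$ and with $Z^*=Z$. Then $f_\pm^*=f_\pm$. The distinct pairs $(f_+,f_+)$ and $(f_-,f_-)$ belong to $\mathcal P(Q,s,L)$ and, by Section 2b, generate the same distribution of the data. Q.E.D.
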